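# Rethinking the Convergence of AdaMomentum: A One-Step Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMomentum (Wang et al., 2021) is the variant of Adam that normalizes its steps by a moving average of the squared momentum. Its analysis rests on two theorems: a regret bound for convex losses and a stationarity bound for smooth non-convex losses. We give a short, self-contained proof of each by summing a single one-step inequality. The convex proof never unrolls a moving average. It also improves the original bound and removes the condition $\beta_1<\sqrt{\beta_2}$. The non-convex proof uses a potential in which the momentum terms cancel within each step. It needs one upper bound on the stepsize instead of two, and it allows unbounded stochastic gradients.

## 1 Introduction

Convergence guarantees for Adam-type optimizers come in two kinds. The first bounds the regret on a sequence of convex losses. Kingma and Ba (2015) introduced the standard argument, and Reddi et al. (2018) adapted it to AMSGrad. Phuong and Phong (2019) found a sign error that arises when the momentum parameter varies, and the revised proof of Reddi et al. avoids it at the price of larger constants. Alacaoglu et al. (2020) gave the cleanest such analysis we know. It treats constant and non-increasing momentum parameters, and it controls the momentum by a generalized Hölder inequality.

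The second kind bounds the average squared gradient of a non-convex loss. Défossez et al. (2022) gave a simple proof for Adam, with a bound that depends on the dimension. Guo et al. (2021a,b) obtained dimension-free bounds for increasing momentum by combining a variance recursion with a descent lemma. Theirs is the simplest argument we know that applies to the non-convex theorem studied here.

The main text of Wang et al. (2021) states one theorem of each kind for AdaMomentum, with proofs modeled on Reddi et al. and Guo et al. respectively. This leads us to ask:

*How much of this machinery do the two theorems need?*

In this work we show that each follows from one elementary inequality per iteration. We prove both for the full range of schedules in the original statements, and we use no lemma from the papers above. The original proofs rely on a few hypotheses that their statements leave out, and Section 4 makes these explicit. The separate escaping-time analysis of Wang et al. is not treated here.

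**Notation.** Products, quotients, squares, square roots and inequalities of vectors are taken coordinate by coordinate. We write $\|\cdot\|$ for the Euclidean norm, $x_{t,i}$ for coordinate $i$ of $x_t$, and $x_{1:T,i}=(x_{1,i},\dots,x_{T,i})$. The horizon is $T\ge1$, and logarithms are natural.

## 2 Algorithm

**Preliminaries.** Fix $\epsilon>0$, $\beta_2\in[0,1)$, and deterministic schedules $\alpha_t>0$ and $\beta_{1,t}\in[0,1]$. Both original theorems concern AdaMomentum without bias correction:

$$
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2+\epsilon,\qquad
\theta_{t+1}=\theta_t-\alpha_t\frac{m_t}{\sqrt{v_t}}. \tag{1}
$$

Here $g_t$ is the gradient observed at $\theta_t$. The iteration starts from a fixed vector, at $t=1$ in the convex case and at $t=0$ in the non-convex case. Before that, $m$ and $v$ are zero. The non-convex appendix of Wang et al. writes $g_{t+1},m_{t+1}$ for our $g_t,m_t$.

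**Motivation.** Two bounds can be read directly from (1):

$$
\sqrt{v_t}\ge\sqrt{1-\beta_2}\,|m_t|,\qquad \sqrt{v_t}\ge\sqrt\epsilon. \tag{2}
$$

The first drives the convex proof and the second drives the non-convex proof.

## 3 Why Are the Proofs Shorter?

### 3.1 The Momentum Needs No Unrolling

The standard regret proof expands $m_t$ and $v_t$ in all past gradients and compares the two expansions. This is its longest part and the source of the condition $\beta_1<\sqrt{\beta_2}$. For AdaMomentum, the first bound in (2) replaces the whole comparison.

To handle a varying momentum parameter we use

$$
g_t=m_t+c_t(m_t-m_{t-1}),\qquad c_t=\frac{\beta_{1,t}}{1-\beta_{1,t}}. \tag{3}
$$

Solving for $g_t$ before making any estimate is the idea of Alacaoglu et al. (2020). We telescope only the first term of (3), whose coefficient is $1$, and apply Young's inequality to the second. The schedule therefore need not be monotone.

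This also avoids two invalid steps in the original proof. **1)** That proof replaces $1/(1-\beta_{1,t})$ by $1/(1-\beta_1)$ in front of a quantity of unknown sign, which is the error described by Phuong and Phong (2019). **2)** It bounds $m_t^2$ below by $(1-\beta_{1,t})^2g_t^2$, which fails when $m_t=0\ne g_t$.

### 3.2 The Momentum Terms Cancel Within Each Step

Guo et al. and Wang et al. begin by replacing $1/\sqrt{v_t}$ with an upper bound in some terms and a lower bound in others. They then sum a separate recursion for the error $m_t-\nabla f(\theta_t)$ and insert it into the summed descent inequality. Several stepsize conditions are needed to absorb the remaining multiples of $\|m_t\|^2$.

We keep $1/\sqrt{v_t}$ as it is and follow the single quantity

$$
\Phi_t=2\big(f(\theta_t)-\inf f\big)+\frac1L\|m_t-\nabla f(\theta_t)\|^2, \tag{4}
$$

where $L$ is the smoothness constant. With this weight, completing one square removes the momentum, and nothing remains to be absorbed.

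Potentials that add a tracking error to the objective are known from Cutkosky and Orabona (2019), Ghadimi et al. (2020) and Huang et al. (2021). The last of these also derives its descent estimate from a one-sided bound on the preconditioner. Our estimate of the tracking error is the usual moving-average argument (Wang et al., 2017), and the completed square appears in Guo et al. What we add is their combination into one three-line calculation, together with the treatment of unbounded noise and of the initial steps.

## 4 Convergence Analysis of AdaMomentum

### 4.1 Convergence Analysis in Convex Optimization

Let $f_1,\dots,f_T$ be convex and let $g_t$ be a subgradient of $f_t$ at $\theta_t$. The regret against a point $\theta^*$, for instance a minimizer of $\sum_tf_t$, is $R(T)=\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]$. Put $\kappa_T=\min\{2,\sqrt{1+\log T}\}$.

**Theorem 1.** *Let $\alpha_t=\alpha/\sqrt t$ and $0\le\beta_{1,t}\le\beta_1<1$. Suppose that $v_1\le\dots\le v_T$ and that $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for $1\le t\le T$. Then*

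$$
R(T)\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\sqrt{v_{T,i}}
+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1,t}\sqrt{v_{t,i}}}{\alpha_t}
+\frac{(1+3\beta_1)\,\alpha\kappa_T}{2(1-\beta_1)^2\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|.
$$

Theorem 1 implies the original bound term by term. The original first term is ours divided by $1-\beta_1$, and the second terms agree. The original third coefficient is

$$
\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)^3(1-\gamma)\sqrt{1-\beta_2}},\qquad \gamma=\frac{\beta_1}{\sqrt{\beta_2}}<1.
$$

Ours is at most $2/3$ of this, because $(1+3\beta_1)(1-\beta_1)\le4/3$, and it stays bounded as $T$ grows.

The original statement bounds only the distances between iterates, but its proof uses the distance to $\theta^*$, as we do. Appendix B shows that this is necessary.

**Corollary 1.** *If in addition $\beta_{1,t}=\beta_1\lambda^t$ with $0<\lambda<1$, and $\|g_t\|_\infty\le G_\infty$ with $G_\infty>0$, then*

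$$
\frac{R(T)}T\le\frac{dD_\infty^2\big(G_\infty+\sqrt{\epsilon/(1-\beta_2)}\big)}{2\alpha\sqrt T}
+\frac{dD_\infty^2G_\infty\beta_1}{2\alpha(1-\beta_1)(1-\lambda)^2T}
+\frac{(1+3\beta_1)\,d\alpha\kappa_TG_\infty}{2(1-\beta_1)\sqrt{(1-\beta_2)T}}.
$$

The average regret is thus $O(1/\sqrt T)$, with no logarithm. Appendix A.1 contains both proofs.

### 4.2 Convergence Analysis in Non-convex Optimization

**Assumption 1.** The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz with $L>0$, and $\|\nabla f\|_\infty\le G$ everywhere.

**Assumption 2.** Conditionally on $g_0,\dots,g_{t-1}$, the noise $g_t-\nabla f(\theta_t)$ has mean zero and expected squared norm at most $\sigma^2$.

Assumption 2 is the noise model of the original proof, whose constants contain $\sigma$. That proof also uses $\|g_t\|_\infty\le G$, which we do not need. Define

$$
\Delta=f(\theta_0)-\inf f,\quad
\eta(T)=\sum_{t=1}^T(1-\beta_{1,t})^2,\quad
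H=\sqrt{3G^2+\frac{\epsilon}{1-\beta_2}},\quad
\bar\alpha_t=\frac{3\sqrt\epsilon}{4L}(1-\beta_{1,t+1}).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $0\le T_0\le T+1$, that $T_0\alpha_T\le K$, and that*

$$
\alpha_T\le\alpha_t\le\bar\alpha_t\qquad\text{for }T_0\le t\le T. \tag{5}
$$

*Let $S$ be the sum of the stepsizes $\alpha_t$ with $t<T_0$ and $\alpha_t>\bar\alpha_t$. Then*

$$
\mathbb E\left[\frac1{T+1}\sum_{t=0}^T\|\nabla f(\theta_t)\|^2\right]\le\frac{Q_1+Q_2\,\eta(T)}{\alpha_T(T+1)}, \tag{6}
$$

*where*

$$
Q_1=CH\Big(4\Delta+\frac{2\sigma^2}L\Big),\qquad
Q_2=\frac{CH\sigma^2}L,\qquad
C=\Big(1+\frac{LK}{\sqrt\epsilon}\Big)\exp\Big(\frac{4LS}{\sqrt\epsilon}\Big).
$$

Inequality (6) is the original conclusion, and $K$ is the constant in the original hypothesis $T_0\lesssim1/\alpha_T$. Appendix B checks that the original stepsize conditions are covered. When $T_0=0$ we may take $C=1$.

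The constants do not involve $d$. They are also uniform in $T$ for any fixed schedule that eventually satisfies $\alpha_t\le\bar\alpha_t$, since $S$ then stays bounded even if $T_0$ grows with $T$. The original proof restarts the clock at $T_0$, so its constants depend implicitly on the earlier steps. The quantity $S$ makes this dependence explicit, and Appendix B shows that some such dependence is unavoidable.

**Corollary 2.** *If in addition $\alpha_T\ge\alpha/\sqrt{T+1}$ with $\alpha>0$, and $1-\beta_{1,t}\le b/\sqrt t$ for $t\ge1$, then*

$$
\mathbb E\left[\frac1{T+1}\sum_{t=0}^T\|\nabla f(\theta_t)\|^2\right]\le\frac{Q_1+Q_2b^2(1+\log T)}{\alpha\sqrt{T+1}}.
$$

This recovers the $O(\log T/\sqrt T)$ rate. Appendix A.2 contains both proofs.

## 5 Conclusion

We have reproved the two convergence theorems for AdaMomentum from one-step inequalities. The proofs dispense with four things: **1)** unrolling the moving averages in the convex case; **2)** any relation between $\beta_1$ and $\beta_2$; **3)** a separately summed variance recursion and a second stepsize bound; **4)** boundedness of the stochastic gradients.

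## Appendix A Proofs in Section 4

### A.1 The convex case

#### A.1.1 Proof of Theorem 1

Convexity gives $R(T)\le\sum_t\langle g_t,\theta_t-\theta^*\rangle$, so we fix one coordinate and drop its index. Put

$$
x_t=\theta_t-\theta^*,\qquad h_t=\frac{\sqrt{v_t}}{\alpha_t},\qquad h_0=0,\qquad M=\sum_{t=1}^T\frac{m_t^2}{h_t}.
$$

The sequence $h_t$ is non-decreasing, and $x_{t+1}=x_t-m_t/h_t$. Multiplying (3) by $2x_t$ gives

$$
2g_tx_t\le h_t(x_t^2-x_{t+1}^2)+\frac{m_t^2}{h_t}+c_t\left[h_tD_\infty^2+\frac{(m_t-m_{t-1})^2}{h_t}\right]. \tag{7}
$$

Indeed, the first two terms equal $2m_tx_t$, and the bracket bounds $2(m_t-m_{t-1})x_t$ by Young's inequality. Since $h_t$ is non-decreasing and $m_0=0$,

$$
\sum_th_t(x_t^2-x_{t+1}^2)\le\sum_t(h_t-h_{t-1})x_t^2\le h_TD_\infty^2,\qquad
\sum_t\frac{(m_t-m_{t-1})^2}{h_t}\le\sum_t\frac{2m_t^2+2m_{t-1}^2}{h_t}\le4M.
$$

Summing (7) and using $c_t\le\beta_{1,t}/(1-\beta_1)$, we obtain

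$$
\sum_tg_tx_t\le\frac{D_\infty^2h_T}2+\frac{D_\infty^2}{2(1-\beta_1)}\sum_t\beta_{1,t}h_t+\frac{1+3\beta_1}{2(1-\beta_1)}M. \tag{8}
$$

Finally,

$$
\frac{\sqrt{1-\beta_2}}\alpha M
\overset{\rm(i)}\le\sum_t\frac{|m_t|}{\sqrt t}
\overset{\rm(ii)}\le\sqrt{1+\log T}\,\|m_{1:T}\|
\overset{\rm(iii)}\le\frac{\sqrt{1+\log T}}{1-\beta_1}\|g_{1:T}\|, \tag{9}
$$

where (i) is (2), (ii) is Cauchy–Schwarz, and (iii) rearranges the triangle inequality $\|m_{1:T}\|\le\beta_1\|m_{1:T}\|+\|g_{1:T}\|$. Inserting (9) into (8) and summing over coordinates already proves the original theorem.

To replace $\sqrt{1+\log T}$ by $2$, let $r_t=\|m_{1:t}\|$ and $r_0=0$. Monotonicity gives $tv_t\ge\sum_{j\le t}v_j\ge(1-\beta_2)r_t^2$. As in the analysis of AdaGrad (Duchi et al., 2011), the left side of (9) is then at most

$$
\sum_{t:\,r_t>0}\frac{r_t^2-r_{t-1}^2}{r_t}\le2\sum_t(r_t-r_{t-1})=2\|m_{1:T}\|,
$$

and (iii) applies as before. ∎

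#### A.1.2 Proof of Corollary 1

By (1), $|m_t|\le G_\infty$ and $\sqrt{v_t}\le G_\infty+\sqrt{\epsilon/(1-\beta_2)}$. By (2), $m_t^2/h_t\le\alpha_tG_\infty/\sqrt{1-\beta_2}$. Young's inequality allows any positive weight in the bracket of (7), so we use $G_\infty/\alpha_t$ there in place of $h_t$. Summing gives

$$
2\sum_tg_tx_t\le D_\infty^2h_T+\frac{D_\infty^2G_\infty\beta_1}{\alpha(1-\beta_1)}\sum_t\lambda^t\sqrt t+\frac{(1+3\beta_1)G_\infty}{(1-\beta_1)\sqrt{1-\beta_2}}\sum_t\alpha_t.
$$

Now use $\sum_t\lambda^t\sqrt t\le(1-\lambda)^{-2}$ and $\sum_t\alpha_t\le\alpha\kappa_T\sqrt T$, sum over coordinates, and divide by $2T$. ∎

### A.2 The non-convex case

Write $p_t=\nabla f(\theta_t)$ and $e_t=m_t-p_t$. Let $\mathbb E_t$ denote expectation given $g_0,\dots,g_t$, which determine $\theta_{t+1}$. All expectations below are finite, because each step is bounded by (2) and the noise has finite variance.

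Integrating the Lipschitz bound on $\nabla f$ along a segment gives

$$
f(\theta+s)\le f(\theta)+\langle\nabla f(\theta),s\rangle+\tfrac L2\|s\|^2. \tag{10}
$$

The choice $s=-\nabla f(\theta)/L$ shows that $\|\nabla f(\theta)\|^2\le2L(f(\theta)-\inf f)$. Since $e_0=-\beta_{1,0}p_0+(1-\beta_{1,0})(g_0-p_0)$, the potential (4) satisfies

$$
\|p_t\|^2+\|e_t\|^2\le L\Phi_t,\qquad \mathbb E\Phi_0\le4\Delta+\sigma^2/L. \tag{11}
$$

#### A.2.1 Useful Lemma

**Lemma 1.** *If $\alpha_t\le\bar\alpha_t$, then*

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\alpha_tW_t+\frac{(1-\beta_{1,t+1})^2\sigma^2}L,
\qquad\text{where}\quad
W_t=\sum_{i=1}^d\left(\frac{p_{t,i}^2}{\sqrt{v_{t,i}}}+\frac{e_{t,i}^2}{3\sqrt\epsilon}\right).
$$

*Proof.* Put $a=1-\beta_{1,t+1}$, $A=\alpha_t/\sqrt{v_t}$ and $s=\theta_{t+1}-\theta_t=-Am_t$. The hypothesis and (2) give $0<A_i\le\alpha_t/\sqrt\epsilon\le3a/(4L)$. In the decomposition

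$$
e_{t+1}=(1-a)(e_t+p_t-p_{t+1})+a(g_{t+1}-p_{t+1}),
$$

the first term is determined by $g_0,\dots,g_t$ and the second has conditional mean zero. Hence

$$
\begin{aligned}
\mathbb E_t\Phi_{t+1}-\Phi_t-\frac{a^2\sigma^2}L
&\overset{\rm(i)}\le2\langle p_t,s\rangle+L\|s\|^2+\frac{(1-a)^2(\|e_t\|+L\|s\|)^2-\|e_t\|^2}L\\
&\overset{\rm(ii)}\le2\langle p_t,s\rangle+\frac La\|s\|^2-\frac aL\|e_t\|^2\\
&\overset{\rm(iii)}\le-\sum_i\Big[A_ip_{t,i}^2+\Big(\frac aL-A_i\Big)e_{t,i}^2\Big].
\end{aligned} \tag{12}
$$

Here (i) uses (10) and $\|p_t-p_{t+1}\|\le L\|s\|$. Step (ii) applies $((1-a)x+ay)^2\le(1-a)x^2+ay^2$ with $x=\|e_t\|$ and $y=(1-a)L\|s\|/a$, followed by $a+(1-a)^2\le1$. Step (iii) uses $LA_i^2/a\le A_i$ and $m_t^2-2p_tm_t=e_t^2-p_t^2$. Since $a/L-A_i\ge\alpha_t/(3\sqrt\epsilon)$, the last line is at most $-\alpha_tW_t$. ∎

#### A.2.2 Proof of Theorem 2

It suffices to prove the two inequalities

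$$
\sum_{t=0}^T\|p_t\|^2\le H\sum_{t=0}^TW_t, \tag{13}
$$

$$
\alpha_T\sum_{t=0}^T\mathbb EW_t\le C\Big(4\Delta+\frac{\sigma^2}L\big(1+\eta(T+1)\big)\Big), \tag{14}
$$

because $\eta(T+1)\le\eta(T)+1$.

**The setting of the original calculation.** Suppose first that $\|g_t\|_\infty\le G$ and $T_0=0$. Then $\sqrt{v_t}\le H$, which gives (13). Summing Lemma 1 and using (11) and $\Phi_{T+1}\ge0$ gives (14). This completes the proof in the case worked out by Wang et al. The next two paragraphs remove the two restrictions.

**Inequality (13) for unbounded noise.** Fix a coordinate and put $u_t=(1-\beta_2)\sum_{j=0}^t\beta_2^{t-j}e_j^2$, so that $\sum_{t\le T}u_t\le\sum_{t\le T}e_t^2$. From $m_j^2\le2G^2+2e_j^2$ we get $v_t\le H^2+2u_t\le(H+u_t/H)^2$. Since $p_t^2\le H^2/3$ and $v_t\ge\epsilon$,

$$
p_t^2\le\Big(H+\frac{u_t}H\Big)\frac{p_t^2}{\sqrt{v_t}}\le H\Big(\frac{p_t^2}{\sqrt{v_t}}+\frac{u_t}{3\sqrt\epsilon}\Big).
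$$

Summing over times and coordinates gives (13).

**Inequality (14) for general $T_0$.** Step (i) of (12) holds for every stepsize. Put $r=\|p_t\|+\|e_t\|$ and $k=L\alpha_t/\sqrt\epsilon$. Then $L\|s\|\le kr$, and $r^2\le2L\Phi_t$ by (11). The right side of (i) is therefore at most

$$
2r\|s\|+2L\|s\|^2\le(4k+4k^2)\Phi_t\le(\exp(4k)-1)\Phi_t.
$$

Use this when $\alpha_t>\bar\alpha_t$, and use Lemma 1 otherwise. Induction from (11) gives

$$
\mathbb E\Phi_t\le B:=\exp\Big(\frac{4LS}{\sqrt\epsilon}\Big)\Big(4\Delta+\frac{\sigma^2}L\big(1+\eta(T_0)\big)\Big)\qquad\text{for }t\le T_0.
$$

For $t<T_0$ we use $W_t\le L\Phi_t/\sqrt\epsilon$, which follows from (2) and (11). For $T_0\le t\le T$ we sum Lemma 1. Together these give

$$
\alpha_T\sum_{t=0}^T\mathbb EW_t\le\frac{LK}{\sqrt\epsilon}B+B+\frac{\sigma^2}L\big(\eta(T+1)-\eta(T_0)\big),
$$

which implies (14) since $C\ge1$. ∎

#### A.2.3 Proof of Corollary 2

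Substitute $\eta(T)\le b^2(1+\log T)$ and $\alpha_T(T+1)\ge\alpha\sqrt{T+1}$ into (6). ∎

## Appendix B Additional Details on the Original Hypotheses

**The stepsize conditions.** Wang et al. set $\beta=\min_t\beta_{1,t}$ and

$$
b_{u,t}=\sqrt{\frac{1-\beta_2}{\epsilon(1-\beta_2^t)}},\qquad
b_{l,t}=\frac1{(1-\beta_2^T)\sqrt{G^2(1-\beta^T)^2+\epsilon/(1-\beta_2)}}.
$$

For $t\ge T_0$ they require

$$
\alpha_T\le\alpha_t\le(1-\beta_{1,t+1})\sqrt{\frac{b_{l,T}}{2L^2b_{u,1}^3}},\qquad
\alpha_t\le\frac{b_{l,t}}{2Lb_{u,t}^2}. \tag{15}
$$

We use only the first condition. Put $\rho=\sqrt{1-\beta_2}/(1-\beta_2^T)$. Since $b_{u,1}=1/\sqrt\epsilon$ and $b_{l,T}\le\rho/\sqrt\epsilon$, that condition gives

$$
\alpha_t\le(1-\beta_{1,t+1})\frac{\sqrt{\epsilon\rho}}{\sqrt2\,L}.
$$

If $\rho\le1$, this implies (5), because $1/\sqrt2<3/4$.

Otherwise $T\le N$ for a number $N$ depending only on $\beta_2$, and $\rho\le(1-\beta_2)^{-1/2}$. In this case we apply Theorem 2 with $T_0$ replaced by $T+1$, so that (5) is vacuous. This increases $K$ and $S$ by at most $(N+1)\sqrt\epsilon\,(1-\beta_2)^{-1/4}/L$, which is independent of $d$ and $T$. Every horizon is therefore covered.

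**The distance to $\theta^*$ is needed.** Let $\phi$ be the convex function on $\mathbb R$ with $\phi(0)=0$ and $\phi'(x)=\max\{-1,\min\{1,x\}\}$. Take $T=1$, $\theta_1=0$ and $f_1(\theta)=\phi(\theta-n)$ with $n\ge1$. There is only one iterate and $g_1=-1$, yet $R(1)=n-\frac12$ is unbounded in $n$. So $D_\infty$ must control the distance to $\theta^*$.

**Dependence on the initial steps is needed.** Take $f=\phi$, exact gradients, $\theta_0=1$, $\beta_{1,0}=1/2$ and $T_0=1$. For $t\ge1$ let $1-\beta_{1,t}=1/\sqrt T$ and $\alpha_t=c/\sqrt T$. We have $b_{u,t}\le\epsilon^{-1/2}$ and $b_{l,t}\ge(1+\epsilon/(1-\beta_2))^{-1/2}$, so (15) holds for a small $c>0$ independent of $T$.

The stepsize $\alpha_0$ is unconstrained, and we choose it so large that $\theta_1\le-1-c\sqrt{T/(1-\beta_2)}$. By (2), all of $\theta_1,\dots,\theta_T$ are then at most $-1$. The left side of (6) equals $1$, while the right side is at most $(Q_1+Q_2)/(c\sqrt T)$. Hence no constants independent of both $T$ and the steps before $T_0$ can satisfy (6).
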